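# Online Submodular Maximization via Audited Thresholds: One Algorithm for Adversarial and Random Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of a monotone submodular function with replacement. An algorithm holds at most $k$ elements and cannot recover an element once it is discarded. The best published competitive ratio we know of is about $0.3178$. For streams in random order, different algorithms reach the ratio $1-1/e$ of the offline greedy algorithm, but they have no constant guarantee for other orders. We show that for large $k$ one need not choose between the two. For every sufficiently small $\varepsilon>0$ and every $k\ge\varepsilon^{-5}$, our randomized algorithm ONLINEAUDIT is $0.318$-competitive at every time against an oblivious adversary. If the order is uniformly random and the algorithm is given the length $n$ of the stream, its final solution is also a $(1-1/e-7\varepsilon)$-approximation in expectation. The constant $1-1/e$ is optimal for polynomially many oracle calls. The algorithm uses $O(n)$ memory and $O(\log k+1/\varepsilon)$ oracle calls per element on average.

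## 1 Introduction

Many selection tasks have diminishing returns. A function $f:2^V\to\mathbb R_+$ is *submodular* if the marginal gain $\Delta_f(e|A)=f(A\cup\{e\})-f(A)$ does not increase as $A\subseteq V\setminus\{e\}$ grows, and *monotone* if this gain is never negative. In the online problem with replacement, elements arrive one at a time and at most $k$ are held. A new element may displace old ones, and rejected or displaced elements cannot be selected again. Standard examples are staffing a team [Buchbinder *et al.*, 2019] and maintaining kernel prototypes [Schlegel *et al.*, 2017].

FREEDISPOSAL [Chan *et al.*, 2018] has a competitive ratio tending to $0.3178\ldots$ as $k$ grows. ONLINEADAPTIVE [Yang and Zheng, 2024] attains the same ratio with $O(k)$ memory and one marginal gain per element. Yang and Zheng also report a conflict between theory and practice. Their algorithm has a parameter $r$, and $r=1$ gives the best guarantee but the worst experimental results. The choice $r=k$ is among the best in their experiments, but its proven ratio is $O(1/k)$. Must good behavior on benign streams be paid for in the worst case?

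We take random order as the model of a benign stream. There the target is the ratio $1-1/e$ of GREEDY, which Abdi *et al.* [2026] recently attained for large $k$ without replacement. The obvious ways to combine such an algorithm with ONLINEADAPTIVE fail. Dividing the $k$ slots between the two, or choosing between them by a coin, weakens both guarantees. Reaching $1-1/e$ can require essentially every slot, and a stream may look random until the worst-case solution has been given up.

**Our contributions.** We design one algorithm, ONLINEAUDIT, with two guarantees. Let $\varepsilon$ be sufficiently small and $k\ge\varepsilon^{-5}$.

- For every input fixed in advance, it is $0.318$-competitive in expectation at every time (Theorem 1). This holds even if the stream length it is given is wrong.
- For a uniformly random order and the correct stream length, its final solution is $(1-1/e-7\varepsilon)$-competitive in expectation (Theorem 2).

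To our knowledge, no earlier algorithm in this model combines the ratio $1-1/e-o(1)$ in random order with any positive constant in the worst case. The gain from $0.3178$ to $0.318$ is tiny. Its significance is that none of the published guarantee is sacrificed. Tuning $r$ cannot achieve this: for every $r\ge1$, the random-order ratio of ONLINEADAPTIVE is at most $k/(2k-1)$ (Proposition 1).

The main idea is an *audit*. It checks that the largest marginal gains of the rejected elements are bounded by the recorded gains of the selected ones. A random stream passes every audit with high probability. On any stream, a state that passes the audit can be continued with the full worst-case guarantee.

The result is asymptotic in $k$. It also needs more memory and more oracle calls than ONLINEADAPTIVE, because the audit re-evaluates rejected elements.

## 2 Related Work

Offline, GREEDY has ratio $1-1/e$ [Nemhauser *et al.*, 1978], and no better constant is possible with polynomially many oracle calls, even with randomization [Nemhauser and Wolsey, 1978; Vondrák, 2013].

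In adversarial order, the ratio $1/4$ with replacement is due to Chakrabarti and Kale [2015], Chekuri *et al.* [2015] and Buchbinder *et al.* [2019]. It was improved by Chan *et al.* [2018]. SIEVE-STREAMING [Badanidiyuru *et al.*, 2014] attains $1/2-\varepsilon$, but it keeps many candidate solutions.

In random order, $1-1/e-\varepsilon$ was first obtained with a shortlist or buffer of more than $k$ elements [Agrawal *et al.*, 2019; Liu *et al.*, 2021]. Abdi *et al.* [2026] obtain $1-1/e-O(\log k/\sqrt k)$ with irrevocable decisions and known $n$. Irrevocable algorithms have no constant ratio in adversarial order.

Simultaneous guarantees for both orders were studied by Mirrokni *et al.* [2012] for budgeted allocation, where near-optimality in random order forces a vanishing worst-case ratio.

We borrow several ideas. A price that rises with each purchase and decays over time, and its analysis through eligibility times, come from Abdi *et al.* [2026]. Our Lemmas 7 and 8 adapt their argument. Lemma 2 is the potential argument of Yang and Zheng [2024]. Our ladder combines sieves with a randomly shifted geometric grid, as in [Epstein *et al.*, 2013], and with subsampling of an oversized solution, as in [Dütting *et al.*, 2025]. Testing a stochastic hypothesis and switching when it fails is familiar from bandits [Bubeck and Slivkins, 2012]. What is new here is the audit, together with the proofs that it protects the worst case and that random streams pass it.

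## 3 Preliminaries

The elements arrive as $v_1,v_2,\dots$. The algorithm maintains $S_t\subseteq S_{t-1}\cup\{v_t\}$ with $|S_t|\le k$. As in [Chan *et al.*, 2018], it may evaluate $f$ on any set of arrived elements, and the input is fixed before its random choices. Let $\mathrm{OPT}_t$ be the best value of at most $k$ of the first $t$ elements. We assume $f(\varnothing)=0$ without loss of generality, and write $(z)_+=\max\{z,0\}$.

**Definition 1.** *An algorithm is $\alpha$-competitive in adversarial order if $\mathbb E f(S_t)\ge\alpha\,\mathrm{OPT}_t$ for every input and every $t$. It is $\alpha$-competitive in random order if $\mathbb E f(S_n)\ge\alpha\,\mathrm{OPT}_n$ for every $f$ when the $n$ elements arrive in uniformly random order.*

Each selected element has a recorded gain $m(e)$, and $m(A)=\sum_{e\in A}m(e)$.

**Lemma 1.** *(a) Suppose $m(e)=\Delta_f(e|P_e)$ for each $e\in A$, where $P_e$ consists of earlier elements of $A$. Then $f(A)\le m(A)$. If $T\subseteq A$ and $P_e$ contains all earlier elements of $T$ for each $e\in T$, then $f(T)\ge m(T)$.*

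*(b) If $L'$ is a uniformly random subset of $L$ of size $\varphi|L|$, then $\mathbb E f(T\cup L')\ge(1-\varphi)f(T)+\varphi f(T\cup L)$.*

Both parts follow by adding the elements in order and applying submodularity.

Let $\eta$ be the positive root of $(1+\eta)^{k+1}=k\eta+\eta+2$, and let $\rho$ be the common value of the two sides. As $k\to\infty$, we have $k\eta\to1.1461\ldots$ and $\rho\to3.1461\ldots$.

For a solution $S$, list its recorded gains as $m_1\ge\dots\ge m_k$, with zeros for empty slots, and put
$$\Theta=\sum_{i=1}^k(1+\eta)^i m_i .$$
The *adaptive rule* accepts $v$ if $\Delta_f(v|S)>\Theta/k$. It records this gain and puts $v$ in the slot of gain $m_k$. Up to ties, this is ONLINEADAPTIVE with $r=1$. We will start it from a nonempty solution.

**Lemma 2.** *From any starting solution, the adaptive rule never decreases $\Theta$ or $\rho\,m(S)-m(A)-\Theta$, where $A$ is the set of all elements selected so far.*

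*Proof.* An accepted gain $g$ exceeds $\Theta/k\ge m_k$, so $\Theta$ does not decrease. Let $q=1+\eta$ and let $g$ enter at position $j$. The new value of $\Theta$ is
$$q\Theta-\rho m_k+q^jg-\eta\sum_{i<j}q^im_i\le q\Theta-\rho m_k+qg,$$
because $m_i\ge g$ for $i<j$. Since $\Theta<kg$, the increase of $\Theta$ is at most $(\rho-1)g-\rho m_k$. This is exactly the increase of $\rho\,m(S)-m(A)$. □

**Proposition 1.** *For $k\ge4$ and every $r\ge1$, the random-order ratio of* ONLINEADAPTIVE *is at most $k/(2k-1)$.*

*Proof.* Its threshold depends only on the recorded gains. With unit gains, the threshold is positive for $S\ne\varnothing$ and equals $1+1/(kr\eta)$ for $|S|=k$. So the algorithm accepts some number $\ell\le k$ of elements of gain 1, and afterwards rejects all gains of at most 1.

Take a coverage function on $\ell+k$ points. The elements are $N$ copies of each of the first $\ell$ singletons, one copy of each other singleton, and the set of the first $\ell$ points. As $N\to\infty$, with probability tending to 1, all $\ell$ frequent singletons appear before any other element. The algorithm then ends with value $\ell$, whereas the optimum is at least $\ell+k-1$. □

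From now on $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-5}$, where $\varepsilon_0$ is a sufficiently small absolute constant. In particular $k$ is large, $k\eta\le1.2$ and $3.146<\rho<3.147$. We set
$$\beta=k^{-3/4},\qquad \kappa=(1-\varepsilon)k,\qquad \delta=600\varepsilon,\qquad s_0=1/32 .$$

## 4 The ONLINEAUDIT Algorithm

The algorithm reserves a growing number $x$ of slots for a pricing rule designed for random order. A ladder of thresholds fills the other $k-x$ slots.

**Pricing.** Draw $n$ independent uniform numbers from $[0,1]$ and sort them as $z_1<\dots<z_n$. We call $z_t$ the *time* of $v_t$. In random order, the elements of $V$ thus have independent uniform times.

Let $R$ be the set of elements *purchased* so far. The price at time $z$ is
$$\theta(z)=\frac{\varepsilon f(R)}{k}+\pi(z),\qquad \pi(z)=\beta\sum_{e\in R}p(e)\exp\big(-\beta\kappa(z-z_e)\big),$$
where $z_e$ is the time of $e$ and $p(e)$ is the price just before its purchase. An arriving element $v$ is purchased if $\Delta_f(v|R)$ exceeds the price, and this gain is recorded as $m(v)$. Otherwise the gain is stored as $d(v)$. Note that $m(R)=f(R)$.

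Only a part $Q$ of $R$ is held. It is obtained by deleting the longest initial segment of $R$ whose recorded gains sum to at most $\varepsilon f(R)$. At time $z$ the reserve is
$$x=\lceil\kappa\max\{z,s_0\}+\varepsilon k\rceil\le k .$$

**Audit condition.** The *checkpoints* are the times $s_0,s_0+\varepsilon,s_0+2\varepsilon,\dots$ in $[0,1]$. At each checkpoint we reset $d(e)=\Delta_f(e|R)$ for all arrived $e\notin R$. Thus $d(e)$ is always an upper bound on the current gain of $e$.

Let $D_j$ be the sum of the $j$ largest values $d(e)$. Let $M_j$ be the sum of the $j$ largest values $m(e)$ with $e\in R$. Both lists are padded with zeros. The audit requires
$$D_j\le M_j+\delta f(R)\qquad\text{for all }j\le x. \tag{1}$$

**The ladder.** Draw $U$ uniformly from $[0,1)$ and let $\tau_i=4^{i+U}$ for $i\in\mathbb Z$. The ladder has initially empty levels $L_i$, and $Y_i=\bigcup_{l\ge i}L_l$. A new element $v$ joins the highest level $i$ with
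$$\Delta_f(v|Y_i)\ge\tau_i\ge\sigma/(8k),$$
if there is one. Here $\sigma$ is the largest singleton value the ladder has seen, including that of $v$.

Elements are ranked by decreasing level, and within a level by independent uniform keys drawn on arrival. Let $\mathrm{top}(B)$ be the first $B$ elements of this ranking, or all of them if there are fewer.

**The algorithm.** Algorithm 1 uses the price until an audit fails. It then returns to the last audited state and buys at a fixed threshold until the reserve reaches $k/2$. At that point, the *handover*, it usually passes $Q$ to the adaptive rule. With a small probability it starts a new ladder instead, which serves only to lift the ratio above $0.3178$.

```
Algorithm 1: The ONLINEAUDIT algorithm
Input: k, n, ε.     Output: the solution S_t after each arrival.

 1  R, Q ← ∅;  x ← ⌈κ s_0 + εk⌉;  stage ← PRICING;  start a ladder.
 2  foreach arriving element v_t do
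 3    if stage = PRICING then
 4      if t ≤ n then advance to time z_t, apply the price to v_t,
          and update Q and x.
 5      if t > n, or z_t ≥ s_0 and (1) fails, then
 6        undo line 4.
 7        if no audit has been passed yet then Q ← ∅; stage ← LADDER
 8        else θ* ← the x-th largest d-value; stage ← RECOVERY.
 9    if stage = RECOVERY and x ≥ k/2 then
10      with probability 24/25: keep only Q; stage ← ADAPTIVE;
11      otherwise: Q ← ∅; x ← 0; start a new ladder; stage ← LADDER.
12    if stage = RECOVERY then
13      if Δ_f(v_t|R) > θ* then record this gain as m(v_t);
          add v_t to R and Q; x ← x + 1
14      else d(v_t) ← Δ_f(v_t|R).
15    if stage = ADAPTIVE then obtain S_t by the adaptive rule
16    else offer v_t to the ladder; S_t ← Q ∪ top(k − x).
```

Until the handover, the stage and the quantities $R$, $Q$ and $x$ do not depend on the ladder. We can therefore analyze the price and the ladder separately.

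## 5 Theoretical Analysis

We first establish properties of the price and the ladder that hold in every order. We then prove the two competitive ratios.

### 5.1 The Price

**Lemma 3.** *At any time $z$ of the pricing stage, with $y=f(R)$:*

*(a) $\theta(z)\le2\beta y$ and $\kappa\int_0^z\pi\le y$;*

*(b) $f(Q)\ge m(Q)\ge(1-\varepsilon)y$ and $|Q|\le\kappa z+\varepsilon k$;*

*(c) for every $h\ge0$, $\ \kappa\int_0^z(\theta-h)_+\le\sum_{e\in R}(p(e)-h)_++2\varepsilon y$.*

*Proof.* Part (a) follows from the definition of $\pi$ and from $\sum_{e\in R}p(e)\le y$.

The first claim of (b) follows from Lemma 1. Just after the first element of $Q$ was purchased, the price exceeded $\varepsilon^2y/k$. Each purchase multiplies the price by at least $1+\beta$, and $\ln\theta$ falls at rate at most $\beta\kappa$. The current price is at most $y$. Hence
$$(|Q|-1)\ln(1+\beta)\le\beta\kappa z+\ln(k/\varepsilon^2).$$
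This gives $|Q|\le\kappa z+O(k^{3/4}\log k)$, and $\varepsilon k\ge k^{4/5}$.

For (c), let $\Psi(w)=\int_0^w(1-h/\xi)_+\,d\xi$. Between purchases, $\Psi(\pi)$ falls at rate $\beta\kappa(\pi-h)_+$. A purchase at price $p\ge\pi$ raises it by at most
$$\beta p\,\Psi'((1+\beta)p)\le\beta\big((p-h)_++\beta p\big).$$
Since $\Psi(\pi)$ starts at zero and is nonnegative,
$$\kappa\int_0^z(\pi-h)_+\le\sum_{e\in R}(p(e)-h)_++\beta y.$$
Finally, $\theta-\pi\le\varepsilon y/k$ and $\beta\le\varepsilon$. □

The bounds $|Q|\le x$ and $m(Q)\ge(1-\varepsilon)f(R)$ persist during recovery. An element that leaves $Q$ never returns to it. During the life of a ladder, $k-x$ never increases and no element moves up in the ranking. Hence Algorithm 1 is a feasible online algorithm.

### 5.2 The Ladder

The next lemma says how many slots the ladder can give up to a set $Q$ of a given value.

**Lemma 4.** *Offer a fixed sequence to the ladder, and let $\mathrm{OPT}$ be the best value of at most $k$ of its elements. Fix a set $Q$, an integer $B\le k$ and $\gamma\in[0,1]$. Let $b(a)=1-\frac{a}{1-a}$.*

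*(a) If $B\ge\gamma k$, then $\mathbb E f(Q\cup\mathrm{top}(B))\ge0.331\,\gamma\,\mathrm{OPT}$.*

*(b) If $f(Q)\ge a\,\mathrm{OPT}$ for some $a\in[0,0.32]$ and $B\ge\gamma\,b(a)\,k$, then $\mathbb E f(Q\cup\mathrm{top}(B))\ge0.319\,\gamma\,\mathrm{OPT}$.*

*Proof.* Scale so that $\mathrm{OPT}=1$, and take $a=0$ in part (a). Exactly one level $i$ has $\tau:=k\tau_i\in[\frac3{16},\frac34)$, and $\tau$ has density $1/(\tau\ln4)$ on this interval. Put $u=1-\tau$ and
$$H(\tau,F,b)=F+\Big(b\tau-\frac F3\Big)\Big(1-\frac Fu\Big)=b\tau\Big(1-\frac Fu\Big)+\frac{2F}3+\frac{F^2}{3u}.$$

*Step 1: a fixed shift.* Fix $U$, put $b=B/k$, and let $E$ be the expectation of $f(Q\cup\mathrm{top}(B))$ over the keys. We claim that
$$E\ge u,\quad\text{or}\quad E\ge H(\tau,F,b)\text{ for some }F\in[a,u]. \tag{2}$$

Let $F_l=f(Q\cup Y_l)\ge a$. Each element of $L_l$ added at least $\tau_l$ to $f(Y_l)$, so
$$|L_l|\le F_l/\tau_l,\qquad |Y_{l+1}|\le F_{l+1}/(3\tau_l). \tag{3}$$
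Since $\sigma\le1$, the condition $\tau_i\ge\sigma/(8k)$ always held. Hence every element of the sequence has gain below $\tau_i$ over $Y_i$, and $F_i\ge u$. There are three cases.

If $|Y_i|\le B$, then $E\ge u$.

If $|Y_{i+1}|\le B<|Y_i|$,let $F=F_{i+1}$ and assume $F<u$, since otherwise $E\ge u$. By (3), the held fraction of $L_i$ is at least $(b\tau-F/3)_+/F_i$. Lemma 1(b) gives
$$E\ge F+(b\tau-F/3)_+(1-F/F_i)\ge H(\tau,F,b).$$

Otherwise some level $l>i$ satisfies $|Y_{l+1}|\le B<|Y_l|$. If $\varphi$ is its held fraction, then $E\ge\max\{F_{l+1},\varphi F_l\}$. By (3), $B\le4E/(3\tau_l)\le E/(3\tau_i)$. So $E\ge F:=\max\{a,3b\tau\}$. Either $F\ge u$, or $F\ge H(\tau,F,b)$. This proves (2).

*Step 2: a piecewise linear bound.* Let $\Lambda(\tau)$ interpolate linearly between the values in the appropriate row below.

| $\tau$ | $3/16$ | $2/5$ | $1/2$ | $3/5$ | $3/4$ |
|---|---|---|---|---|---|
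| part (a) | $0.1875$ | $0.4$ | $0.458$ | $0.4$ | $0.25$ |
| part (b) | $0.173+0.41a$ | $0.38-0.145a$ | $0.455-0.38a$ | $0.4-0.16a$ | $0.25$ |
| weight | $0.426$ | $0.447$ | $0.201$ | $0.204$ | $0.107$ |

Clearly $\Lambda(\tau)\le u$. We show that $H(\tau,F,b(a))\ge\Lambda(\tau)$ for $F\in[a,u]$, starting with the five nodes. We use the identity
$$H-u=(u-F)\Big(\frac{b\tau-F/3}{u}-1\Big) \tag{4}$$
and the inequality
$$H(\tau,a,b(a))\ge\tau+\Big(\frac23-\tau-\frac\tau u\Big)a+\frac{\tau^2+1/3}{u}\,a^2\qquad(0\le a\le u). \tag{5}$$
Inequality (5) follows from $\frac{u-a}{1-a}=1-\frac{\tau}{1-a}\le u-\tau a$.

- *$\tau=3/16$ and $\tau=2/5$.* Here $\tau/u\le2/3$, so $H$ increases with $F$ and we may take $F=a$. Then (5) gives part (a). In part (b), the right side of (5) exceeds the table entries by at least $0.0145-0.162a+0.453a^2$ and $0.02-0.255a+0.822a^2$, respectively.
- *$\tau=1/2$.* For $a=0$ we have $H=\frac12-\frac F3+\frac{2F^2}3\ge\frac{11}{24}$. In part (b), $H-\Lambda$ is concave in $a\in[0,F]$ for fixed $F$, so it remains to check $a=F$. There (5) gives $H-\Lambda\ge0.045-0.454a+1.166a^2$.
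- *$\tau=3/5$.* As $b(a)\ge1-a/0.68$, identity (4) gives $H-0.4\ge(0.4-F)(0.5-2.21a-0.84F)$. This is nonnegative at $a=0$. After adding $0.16a$ it is linear in $a$, and at $a=F$ it equals $0.2-1.56a+3.05a^2$.
- *$\tau=3/4$.* Since $b(a)\ge0.52$, identity (4) gives $H\ge u=0.25$.

The four quadratics in $a$ have negative discriminants, so the bound holds at all nodes.

Now let $\tau$ lie between consecutive nodes $\tau'<\tau''$, and let $F\le1-\tau$. We can write
$$H=b\tau+bF+\frac{2F}3-\frac{F(b-F/3)}{1-\tau},$$
which is concave in $\tau$ for $b=b(a)$. The inequality $H\ge\Lambda$ holds at both ends of $[\tau',\min\{\tau'',1-F\}]$, because $H=u$ when $\tau=1-F$. It therefore holds throughout this interval.

*Step 3: averaging.* For $b\ge\gamma b(a)$ we have $H(\tau,F,b)\ge\gamma H(\tau,F,b(a))$. So (2) gives $E\ge\gamma\Lambda(\tau)$. In $\int\Lambda(\tau)\,d\tau/\tau$, a segment $[\tau',\tau'']$ gives its two endpoints the weights
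$$\frac{\tau''\ln(\tau''/\tau')}{\tau''-\tau'}-1\qquad\text{and}\qquad 1-\frac{\tau'\ln(\tau''/\tau')}{\tau''-\tau'} .$$
The last row of the table lists the total weights, rounded down. The integral is thus at least $0.459$ in part (a), and at least $0.443+0.0008a$ in part (b). Dividing by $\ln4$ finishes the proof. □

### 5.3 Adversarial Order

Lemma 4(b) applies if the reserve is small compared with the value of $Q$. The audit guarantees this.

**Lemma 5.** *Condition (1) holds throughout the recovery stage. Whenever (1) holds after $t$ elements, $\mathrm{OPT}_t\le\big(1+(1+\delta)k/x\big)f(R)$.*

*Proof.* Recovery starts from an audited state, with some reserve $x_0$. New $d$-values are at most $\theta^*$. So $D_j$ is unchanged for $j\le x_0$, and $D_j\le D_{x_0}+(j-x_0)\theta^*$ for $j>x_0$. The $x-x_0$ new elements of $R$ have gains above $\theta^*$. Hence (1) is preserved.

For the second claim, $\mathrm{OPT}_t\le f(R)+D_k$ and $D_k\le(k/x)D_x\le(k/x)(1+\delta)f(R)$. □

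The next lemma shows that the ladder is no longer needed once $x\ge k/2$.

**Lemma 6.** *Let $y=f(R)$ at the handover. If the adaptive rule is started, then $f(S_t)\ge(\mathrm{OPT}_t+0.14y)/\rho$ at all later times.*

*Proof.* Let $\Theta_0$ be the value of $\Theta$ for $Q$. We first show that
$$D_j+(1-j/k)\Theta_0\le(2+O(\varepsilon))y\qquad(0\le j\le k). \tag{6}$$

A sorted list of gains is a nonnegative combination of *flat* lists, which have $\ell$ entries equal to $1/\ell$ followed by zeros. Put $s=\ell/k$. By convexity, a flat list has
$$\Theta\le(1+\eta)\frac{e^{1.2s}-1}{1.2s}\le(1+\eta)(1+s).$$
In particular $\Theta_0\le2(1+\eta)y$. Put $w=j/k$. If $w>1/2$, then (1) and $x\ge k/2$ give $D_j\le2w(1+\delta)y$, and (6) follows.

If $w\le1/2$, then $j\le x$. By (1), $D_j$ exceeds the sum of the $j$ largest gains in $Q$ by at most $(\delta+\varepsilon)y$. By linearity, it suffices to check flat lists, that is,
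$$\min\{1,w/s\}+(1-w)(1+s)\le2 .$$
For $w\ge s$ the left side is at most $2-s^2$. For $w\in[0,s]$ it is linear in $w$, and it equals $1+s$ at $w=0$. This proves (6).

Let $A$ consist of $R$ and all elements accepted later. Let $O$ be optimal at time $t$, and suppose that $j$ elements of $O\setminus R$ arrived before the handover. Every other element of $O\setminus A$ was rejected at a threshold of at most $\Theta/k$, where $\Theta$ is the current value. By Lemmas 1 and 2,
$$\begin{aligned}
\mathrm{OPT}_t&\le m(A)+D_j+(1-j/k)\Theta\\
&\le m(A)+\Theta+D_j-(j/k)\Theta_0\\
&\le\rho\,m(S_t)-\rho\,m(Q)+y+D_j+(1-j/k)\Theta_0\\
&\le\rho f(S_t)-(\rho-3-O(\varepsilon))y .
\end{aligned}$$
Since $\rho>3.146$, the lemma follows. □

**Theorem 1.** *For $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-5}$,* ONLINEAUDIT *is $0.318$-competitive in adversarial order, whatever value of $n$ it is given.*

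*Proof.* Fix $t$ and condition on the times $z_1,\dots,z_n$. There are three cases.

*No audit has been passed.* Then $k-x\ge(31/32-2\varepsilon)k$. Lemma 4(a) gives the ratio $0.331(31/32-2\varepsilon)>0.318$.

*An audit has been passed, and the handover has not occurred.* Then (1) holds. Let $a=(1-\varepsilon)f(R)/\mathrm{OPT}_t$, so that $f(Q)\ge a\,\mathrm{OPT}_t$. If $a>0.32$ we are done. Otherwise Lemma 5 gives
$$\frac xk\le\frac{(1+\delta)f(R)}{\mathrm{OPT}_t-f(R)}\le\frac a{1-a}+O(\varepsilon).$$
Lemma 4(b) applies with $\gamma=1-O(\varepsilon)$, and $0.319\gamma\ge0.318$.

*The handover has occurred.* Let $y=f(R)$ at that moment. By Lemma 5, the optimum of the earlier elements is at most $3.1y$. The optimum of the later elements is therefore at least $\mathrm{OPT}_t-3.1y$. Lemmas 6 and 4(a) give
$$\mathbb E f(S_t)\ge\frac{24}{25}\cdot\frac{\mathrm{OPT}_t+0.14y}{3.147}+\frac{0.331}{25}(\mathrm{OPT}_t-3.1y)\ge0.318\,\mathrm{OPT}_t ,$$
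because the coefficient of $y$ is positive. □

### 5.4 Random Order

Now the elements have independent uniform times. We analyze the pricing stage as if it ran on all of $[0,1]$, ignoring the audits. Let $R_z$ be the set purchased by time $z$, and let $y(z)=f(R_z)$. The *history* $\mathcal H_z$ is the list of these purchases with their times.

Call an unpurchased element of $V$ *eligible* when its gain over $R$ exceeds the price, whether or not it has arrived.

**Lemma 7.** *(a) Given $\mathcal H_z$, the times of the elements outside $R_z$ are independent. For $z'\ge z$, each is at most $z'$ with probability at most $z'$.*

*(b) With respect to the filtration $(\mathcal H_z)$, each eligible element is purchased with intensity at least 1.*

*Proof.* The history determines the price and $R$ on $[0,z]$. It therefore determines the set $I_e\subseteq[0,z]$ of times at which each $e\notin R_z$ was eligible. A feasible history occurs exactly when the purchased elements have the listed times and the time of every other element $e$ avoids $I_e$. This is a product condition. So the other times are conditionally independent and uniform on $[0,1]\setminus I_e$.

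The probability in (a), for $z'\le1$, is $(z'-|I_e|)/(1-|I_e|)\le z'$. The intensity in (b) is $1/(1-|I_e|)\ge1$. □

**Lemma 8.** *$\mathbb E\,y(1)\ge(1-1/e-5\varepsilon)\mathrm{OPT}_n$.*

*Proof.* Let $Z=y-\pi/\beta$. Between purchases, $Z$ grows at rate $\kappa\pi$. The purchase of an element $v$ adds $m(v)-p(v)$ to $Z$. By Lemma 7(b) and submodularity, the drift of $Z$ is at least
$$\begin{aligned}
\kappa\pi+\sum_{v\notin R}(\Delta_f(v|R)-\theta)_+&\ge\kappa\pi+\mathrm{OPT}_n-y-k\theta\\
&=\mathrm{OPT}_n-Z-\varepsilon y-(\varepsilon k+1/\beta)\pi .
\end{aligned}$$
Multiply by $e^{z-1}$ and integrate over $[0,1]$. We have $\varepsilon k+1/\beta\le3\varepsilon\kappa$, and $\kappa\int_0^1\pi\le y(1)$ by Lemma 3(a). Hence
$$\mathbb E\,y(1)\ge\mathbb E\,Z(1)\ge(1-1/e)\mathrm{OPT}_n-4\varepsilon\,\mathbb E\,y(1).$$
Finally, $y(1)\le\mathrm{OPT}_n/(1-\varepsilon)$ by Lemma 3(b). □

It remains to show that pricing is rarely interrupted. Consider the elements that still have large gains at time $s$. At most about an $s$-fraction of them have been rejected. On the other hand, at every earlier moment either the price was high or these elements were eligible. In both cases, purchases of comparable value were being made.

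**Lemma 9.** *With probability at least $1-\varepsilon$, condition (1) holds after every arrival at a time $z\ge s_0$.*

*Proof.* *Step 1: the possible scales.* Let $\sigma_z$ be the largest singleton value seen by time $z$. That element was either purchased or had gain at most $2\beta y(z)$, so $y(z)\ge\sigma_z/2$. Lemma 3(b) gives $y(z)\le2k\sigma_z$.

If $n\ge k$, then except with probability $(31/32)^k$, one of the $k$ largest singletons arrives by time $s_0$. In that event, and always if $n<k$, $\sigma_z$ has at most $k$ possible positive values for $z\ge s_0$. So there is a fixed set $\mathcal G$ of $O(k\log k)$ powers of two with the following property. For every $z\ge s_0$ with $y(z)>0$, some $\Gamma\in\mathcal G$ satisfies $y(z)\le\Gamma<2y(z)$. If $y(z)=0$, condition (1) is trivial.

*Step 2: two concentration bounds.* Fix a checkpoint $s$ and $\Gamma\in\mathcal G$, and let $c=2\beta\Gamma$. List the numbers $\min\{c,\Delta_f(e|R_s)\}$, for $e\in V\setminus R_s$, as $g_1\ge g_2\ge\cdots$, padded with zeros. Put $G_\mu=g_1+\dots+g_\mu$. Let $J$ be the set of indices of those elements whose times are at most $s+\varepsilon$.

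For each $\mu\le k$, Lemma 7(a) and Hoeffding's inequality give
$$\sum_{i\in J}(g_i-g_\mu)_+\le(s+\varepsilon)(G_\mu-\mu g_\mu)+\varepsilon\Gamma, \tag{7}$$
except with probability $\exp(-2\varepsilon^2\Gamma^2/(kc^2))\le\exp(-k^{1/10}/2)$.

Next, let $h\in[0,c+\varepsilon\Gamma/k]$ be a multiple of $\varepsilon\Gamma/k$. Define
$$X_z=\sum_{e\in R_z}\big(\min\{c,m(e)\}-\max\{p(e),h\}\big)_+ ,$$
and let $C_z$ be its compensator. Gains only decrease over time, so Lemma 7(b) gives, for every $\mu$,
$$C_s\ge\int_0^s\big(G_\mu-\mu\max\{\theta,h\}\big)\,dz. \tag{8}$$
The jumps of $X$ lie in $[0,c]$. With $\lambda=\varepsilon/c$, we have $1-e^{-\lambda\xi}\ge(1-\varepsilon)\lambda\xi$ on this interval. So $\exp(\lambda((1-\varepsilon)C_z-X_z))$ is a supermartingale, and
$$(1-\varepsilon)C_s\le X_s+\varepsilon\Gamma, \tag{9}$$
except with probability $\exp(-\varepsilon^2/(2\beta))\le\exp(-k^{1/10}/2)$.

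There are $O(k^4)$ instances of (7) and (9). Since $\varepsilon\ge k^{-1/5}$, all of them and the event of Step 1 hold with probability at least $1-\varepsilon$. Assume that they do.

*Step 3: the comparison.* Consider an arrival at a time $z\in[s,s+\varepsilon)$, where $s$ is a checkpoint. Take $\Gamma$ from Step 1 and fix $1\le j\le x$. Put $\mu=\lceil j/(s+4\varepsilon)\rceil$. From $j\le\kappa(s+\varepsilon)+\varepsilon k+1$ we get $\mu\le\kappa$. Also $s\mu\le j+1$.

Every stored value satisfies $d(e)\le\min\{c,\Delta_f(e|R_s)\}$, by Lemma 3(a) and the reset at $s$. So (7) gives
$$D_j\le jg_\mu+\sum_{i\in J}(g_i-g_\mu)_+\le(s+4\varepsilon)G_\mu+\varepsilon\Gamma. \tag{10}$$

If the $j$-th largest recorded gain in $R_z$ is at least $c$, then $M_j\ge jc\ge D_j$. Otherwise, round it up to a multiple $h$ of $\varepsilon\Gamma/k$. Then $h\le\varepsilon\Gamma$ and
$$M_j\ge jh-\varepsilon\Gamma+\sum_{e\in R_s}(m(e)-h)_+ .$$
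Since $X_s\le\Gamma$, inequality (9) gives $X_s\ge C_s-3\varepsilon\Gamma$. Using $m(e)>p(e)$, Lemma 3(c), inequality (8) and $\mu\le\kappa$, we obtain
$$\begin{aligned}
\sum_{e\in R_s}(m(e)-h)_+&\ge\sum_{e\in R_s}(p(e)-h)_++X_s\\
&\ge\int_0^s\big(\kappa(\theta-h)_++G_\mu-\mu h-\mu(\theta-h)_+\big)\,dz-5\varepsilon\Gamma\\
&\ge sG_\mu-(j+1)h-5\varepsilon\Gamma .
\end{aligned}$$
Therefore $sG_\mu\le M_j+7\varepsilon\Gamma\le2\Gamma$, and so $G_\mu\le64\Gamma$. Substituting into (10),
$$D_j\le M_j+264\,\varepsilon\Gamma\le M_j+\delta\,y(z). \qquad\square$$

**Theorem 2.** *For $\varepsilon\le\varepsilon_0$ and $k\ge\varepsilon^{-5}$,* ONLINEAUDIT *with the correct value of $n$ is $(1-1/e-7\varepsilon)$-competitive in random order.*

*Proof.* Let $Q$ be the final held set of the uninterrupted pricing stage. By Lemmas 3(b) and 8, $\mathbb E f(Q)\ge(1-1/e-6\varepsilon)\mathrm{OPT}_n$. Also $f(Q)\le\mathrm{OPT}_n$, since $|Q|\le k$. By Lemma 9, with probability at least $1-\varepsilon$ no audit fails, and then $S_n\supseteq Q$. □

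**Corollary 1.** *On a stream of length $n$,* ONLINEAUDIT *uses $O(n)$ memory and $O(n(\log k+1/\varepsilon))$ oracle calls.*

*Proof.* Pricing, recovery and the adaptive rule each need one marginal gain per element. The ladder only has to test the $O(\log k)$ levels with $\sigma/(8k)\le\tau_i\le\sigma$. Each of the $O(1/\varepsilon)$ checkpoints costs at most $n$ calls. The algorithm stores $O(1)$ numbers per element. □

## 6 Conclusion

For large $k$ and a known stream length, one randomized algorithm with replacement approaches the optimal constant $1-1/e$ in random order and remains $0.318$-competitive in every order. In this sense, the conflict observed by Yang and Zheng between the guarantee $0.3178$ and good behavior on benign streams is not inherent in the problem.

We have not determined the optimal worst-case ratio, and we have neither optimized the constants nor run experiments. It remains open whether both guarantees can be obtained with $O(k)$ memory, or without knowing $n$.
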